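\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prob}{\textsc{Matroidal Clustering}}

\title{On Polynomial-Time Clustering with Matroid Constraints on the Clusters and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacities, lower bounds, diversity requirements and fairness conditions all restrict which sets of points may form a cluster. Coresets allow one to treat such constraints in a uniform way, but the resulting algorithms take time exponential in the number $k$ of clusters. We give a uniform treatment in polynomial time. Suppose that the admissible clusters form a \emph{generalized matroid}: for example, the independent sets of any matroid, the spanning sets of any matroid, or the sets that meet lower and upper quotas on any number of disjoint or nested groups. For $n$ points in any metric space, we obtain a deterministic $O(\log n)$-approximation for $k$-median and an $O(\log^2 n)$-approximation for $k$-means. The solution has at most $k$ centers and violates no constraint.

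To our knowledge, no polynomial-time approximation was known for general matroids, and for $k$-means no polylogarithmic ratio was known even with lower and upper bounds on the cluster sizes alone. The same ratios follow for diversity clustering, exactly fair clustering and pairwise fair clustering with integer balance parameters, for an unrestricted number of groups. If the clusters only have to be independent, then $\log n$ improves to $\log k$, and the ratio becomes constant with $(1+\epsilon)k$ centers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In $k$-median and $k$-means clustering, one selects $k$ centers and assigns each point to a center, so as to minimize the sum of the distances or of their squares. Applications often prescribe what a cluster may contain. A server has a capacity. An anonymized record has to represent enough people. Two observations made by one camera should not be attributed to the same object. In fair clustering, introduced by Chierichetti et al.~\cite{CKLV}, each cluster has to contain the protected groups in acceptable proportions. Under any of these constraints a point may be unable to use its nearest center, and most of the standard analyses break down.

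Bandyapadhyay, Fomin and Simonov~\cite{BFS} showed that these problems can be handled together. Their universal coreset preserves the cost under every prescription of how many points of each group go to each center. From it they derived constant-factor approximations for fair, lower-bounded, diversity and chromatic clustering, and approximation schemes for Euclidean problems, including capacitated clustering. These are \emph{true} approximations, meaning that no constraint is violated. However, their running time is exponential in $k$, and for fair clustering also in the number of groups. They left polynomial-time approximation of fair clustering as an open question.

The picture in polynomial time is fragmented. Linear programming gives constant ratios if one may violate the fairness constraints~\cite{Bera,Bercea}, or the capacities or the number of centers~\cite{Li15,DL}. Most true approximations embed the metric into a tree and then run a dynamic program designed for the constraint at hand~\cite{Adam,DMV,Vak}. This route has two limitations. First, the dynamic program needs a short summary of what a subtree can exchange with the outside. Second, tree embeddings do not preserve squared distances. For pairwise fair clustering, for example, it gives the ratio $O(\log k)$ for $k$-median, but only $O(k\log k)$ for $k$-means~\cite{Vak}. It is therefore natural to ask whether the constraints collected in~\cite{BFS} share a structure that a single polynomial-time algorithm can exploit, for both objectives.

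\subsection{Our Results and Contributions}

We show that matroid exchange is such a structure. A \emph{generalized matroid} is the family of sets that are independent in one matroid and spanning in a second, compatible matroid (Definition~\ref{def:gm}). The first matroid expresses upper bounds, and the second expresses lower bounds. Our main result is the following.

\begin{theorem}[\textbf{Informal}]
\label{th:informal}
Suppose that every cluster must belong to a given generalized matroid on the $n$ input points. There is a deterministic polynomial-time algorithm that opens at most $k$ centers, violates no constraint, and has approximation ratio $O(\log n)$ for $k$-median and $O(\log^2 n)$ for $k$-means in every metric space.
\end{theorem}

The formal statement is Theorem~\ref{th:main}. The matroids are accessed only through oracles, and the constraint need not be expressible by counting the points of a few groups. For instance, the points may carry vectors that must be linearly independent in each cluster, or they may be edges of a graph, each cluster being required to connect the graph. The ratio does not depend on the ranks of the matroids.

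The theorem applies directly to capacitated, lower-bounded and chromatic clustering, and to all combinations of these. More generally, it applies to lower and upper quotas on any hierarchy of groups. By splitting clusters into fairlets, we extend it to several proportional constraints: diversity clustering, exact fairness, and pairwise fairness with an integer balance parameter (Theorem~\ref{th:fair}). The number of groups does not affect the ratio, and it affects the running time only polynomially. Thus each of the four further applications considered in~\cite{BFS}, as well as the fairness model of~\cite{CKLV} with any number of groups, has a true polylogarithmic approximation in polynomial time.

When there are only upper bounds, that is, when the clusters must be independent in an arbitrary matroid, we improve the ratios to $O(\log k)$ and $O(\log^2 k)$. With $(1+\epsilon)k$ centers they become $O(\log(2/\epsilon))$ and $O(\log^2(2/\epsilon))$ (Theorem~\ref{th:packing}). Table~\ref{tab:1} summarizes the consequences.

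\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\cline{2-5}
\multicolumn{1}{c|}{} & \multicolumn{2}{c|}{$k$-median} & \multicolumn{2}{c|}{$k$-means}\\
\cline{2-5}
\multicolumn{1}{c|}{} & previous & here & previous & here\\
\hline
any generalized matroid & -- & $O(\log n)$ & -- & $O(\log^2 n)$\\
independence in any matroid & -- & $O(\log k)$ & -- & $O(\log^2 k)$\\
lower and upper group quotas & -- & $O(\log n)$ & -- & $O(\log^2 n)$\\
diversity & -- & $O(\log n)$ & -- & $O(\log^2 n)$\\
exactly fair & $O(\log k)^{*}$ \cite{DMV} & $O(\log n)$ & -- & $O(\log^2 n)$\\
pairwise fair & $O(\log k)$ \cite{Vak} & $O(\log n)$ & $O(k\log k)$ \cite{Vak} & $O(\log^2 n)$\\
lower-bounded & $O(1)$ \cite{Svi} & $O(\log n)$ & -- & $O(\log^2 n)$\\
\hline
\end{tabular}
\caption{True polynomial-time approximations in general metrics. A dash means that we know of no published polylogarithmic ratio. The starred entry is for a constant number of groups.}
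\label{tab:1}
\end{table}

We stress two limits of these results. The question in~\cite{BFS} asks for a \emph{constant} ratio for arbitrary proportional bounds $(\alpha,\beta)$. We do not settle it: our ratios with $k$ centers are polylogarithmic, and we cover the proportional constraints of Section~\ref{sec:fair} rather than all of them. Also, as the table shows, specialized algorithms remain better for some $k$-median problems.

\subsection{Comparison with Related Work}

Our problem contains uniform capacitated $k$-median, for which the best published true approximation ratio is $O(\log k)$~\cite{Adam,DL}. Theorem~\ref{th:packing} attains this ratio for every matroid. The closest work in technique is that of Cheng, Mo and Ding~\cite[Section 7]{CMD}. For uniform capacities, they combine a projection lemma of Li~\cite{Li15} with Minkowski's inequality and greedy deletion, and obtain ratios polylogarithmic in $1/\epsilon$ with $(1+\epsilon)k$ centers. Section~\ref{sec:packing} follows their deletion argument, and Lemma~\ref{lem:home}(i) can be viewed as an extension of the projection lemma to matroids and penalties. Deletion alone does not handle lower bounds, since a solution with surplus centers need not be feasible. Theorem~\ref{th:main} requires a different algorithm.

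For pairwise fair $k$-median, Bandyapadhyay et al.~\cite{BCF} gave the ratio $O(k^2\ell t)$, where $\ell$ is the number of groups and $t$ is the balance parameter. Vakilian~\cite{Vak} obtained the ratios in Table~\ref{tab:1}. His algorithm is randomized and, unlike ours, allows non-integer $t$. It describes a fair cluster by one integer multiplier, as we do in Section~\ref{sec:fair}. Dai, Makarychev and Vakilian~\cite{DMV} gave an $O(\log k)$-approximation for $k$-median with arbitrary proportional bounds in time $n^{O(\ell)}$. For lower-bounded $k$-means, Arutyunova and Schmidt~\cite{AS} obtained constant ratios for relaxations in which a point may be assigned more than once.

\subsection{Other Related Work}

General frameworks for constrained clustering with running time exponential in $k$ also appear in~\cite{DX,BGI}. Matroids have been used to constrain the set of open centers~\cite{Swamy} and the set of centers that serve one point~\cite{HLLW}. In those models the ground set consists of centers, whereas here it consists of points. Local search for capacitated facility location, and its analysis through supermodularity, go back to~\cite{KPR,CW}. Lemma~\ref{lem:super} is an instance of the fact that bidders with substitutes valuations have a submodular coalition value~\cite{AM}. Lemma~\ref{lem:merge} is a linking argument in the style of Mendelsohn and Dulmage, see~\cite{KL}. We include short proofs of both.

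\paragraph{Organization.} Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:tech} explains the ideas. We prove the main theorem in Section~\ref{sec:main} and the sharper bounds for independent clusters in Section~\ref{sec:packing}. The applications are in Section~\ref{sec:apps}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

We are given a set $P$ of $n\ge 2$ points and a finite set $F$ of candidate centers, with rational distances $d$ on $P\cup F$ that are symmetric and satisfy the triangle inequality. Distinct elements may be at distance zero. Let $\delta$ and $\Delta$ be the smallest and the largest positive distance; if there is none, set $\delta=\Delta=1$. We fix an integer $z\ge 1$, and the constants in $O(\cdot)$ may depend on it. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. We write $X+p$ for $X\cup\{p\}$ and $X-p$ for $X\setminus\{p\}$.

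\begin{definition}
\label{def:gm}
Two matroids $M^+$ and $M^-$ on $P$, with rank functions $r^+$ and $r^-$, are \emph{compatible} if
\begin{equation}
\label{eq:compat}
r^+(X+p)-r^+(X)\ \ge\ r^-(X+p)-r^-(X)\qquad\text{for all } X\subseteq P,\ p\in P.
\end{equation}
A set $X\subseteq P$ is \emph{admissible} if it is independent in $M^+$ and spanning in $M^-$. The family of admissible sets of a compatible pair is a \emph{generalized matroid}. We write $\rho=r^-(P)$.
\end{definition}

Condition~\eqref{eq:compat} says that $M^-$ is a quotient of $M^+$. It holds if $M^-$ has rank zero, if $M^+$ is the free matroid, or if $M^+=M^-$. These cases give the independent sets, the spanning sets and the bases of an arbitrary matroid. Recall that a family of sets is \emph{laminar} if any two of its members are disjoint or nested. The following is standard in the theory of generalized polymatroids.

\begin{proposition}[\cite{FT}, see also {\cite[Chapter 14]{Frank}}]
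\label{prop:laminar}
Let $\cL$ be a laminar family on $P$, with integers $0\le l_S\le u_S$ for $S\in\cL$. If the family
\[
\cF=\{X\subseteq P:\ l_S\le |X\cap S|\le u_S\text{ for all }S\in\cL\}
\]
is nonempty, then it is a generalized matroid, with $r^+(T)=\max_{X\in\cF}|X\cap T|$ and $r^-(T)=\min_{X\in\cF}|X|-\min_{X\in\cF}|X\setminus T|$.
\end{proposition}

These ranks can be computed in polynomial time, as the system that defines $\cF$ is totally unimodular.

\begin{definition}
In \prob{} we are given $P$, $F$, $d$, an integer $k\ge1$, and rank oracles of two compatible matroids. A solution is a set $C\subseteq F$ with $|C|\le k$ and a map $\varphi:P\to C$ such that $\varphi^{-1}(c)$ is admissible for every $c\in C$. The goal is to minimize $\sum_{p\in P}d(p,\varphi(p))^z$.
\end{definition}

Each candidate can be opened only once. To allow several centers at one location, put $k$ copies of it into $F$. If centers may be arbitrary points of $\mathbb{R}^m$, taking $k$ copies of $P$ as $F$ loses at most a factor $2^z$.

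We assume that a solution exists. Throughout the analysis we fix an optimal one, with center set $O$, clusters $(I_o)_{o\in O}$ and cost $\OPT$. The center of $p$ in this solution is $o(p)$.

For a matroid $M$ on $P$ and $Y\subseteq F$, an \emph{$M$-assignment} to $Y$ is a map $\sigma:P\to Y\cup\{\bot\}$ such that $\sigma^{-1}(y)$ is independent in $M$ for every $y\in Y$. The points sent to $\bot$ are \emph{unassigned}. Viewed as subsets of $P\times Y$, the $M$-assignments are the common independent sets of a partition matroid and of the direct sum of $|Y|$ copies of $M$. Hence Edmonds' theorems on matroid intersection give the following.

\begin{proposition}[{\cite[Chapter 41]{Sch}}]
\label{prop:int}
For any weights on $P\times Y$, a maximum-weight $M$-assignment can be found in polynomial time. The convex hull of the $M$-assignments consists of the vectors $x\in\mathbb{R}^{P\times Y}$ such that $\sum_y x_{py}\le 1$ for every $p$, and $(x_{py})_{p\in P}$ lies in the independent set polytope of $M$ for every $y$.
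\end{proposition}

\section{Our Techniques}
\label{sec:tech}

For simplicity we discuss $k$-median. The basic difficulty is that the constraints can be tight. If all clusters must be bases, then the number of centers is determined, and opening or closing any one center destroys feasibility.

\paragraph{Pricing the defects.} We therefore allow defects, at a price $\lambda$ each. A point may stay unassigned, a center may miss an element that it needs, and there may be more than $k$ centers. We also let the upper and the lower constraints use two separate assignments. The resulting cost is a supermodular function of the set of centers. The algorithm opens or closes single centers while this helps, then doubles $\lambda$, and repeats until no defect is left. At the end the two assignments are merged.

\paragraph{What a local optimum guarantees.} A local search analysis normally bounds the cost of every local optimum. Here this is impossible: for large $\lambda$, every feasible set of centers in a tight instance is locally optimal. We bound only the \emph{price of the defects}. We show that doubling $\lambda$ at a local optimum increases the cost by $O(\OPT)$, however large the current cost is. Thus errors add up instead of multiplying. At $\lambda=\OPT/n$ the cost is at most $\OPT$. After $O(\log n)$ further doublings, a single defect would cost more than the whole solution.

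\paragraph{One matching describes the defects.} For the analysis, move every point to its optimal center. This changes all costs by $O(\OPT)$. Then match the optimal centers to the current ones, with weight $\lambda$ minus the distance for each pair. This matching ignores both the matroids and the sizes of the clusters. Nevertheless, an exchange argument with its dual solution shows that, for every matroid, all defects can be pushed to the unmatched centers. Opening unmatched optimal centers then repairs the defects of one kind, and closing unmatched current centers repairs the others. These are two separate moves, one that only opens and one that only closes. For such moves supermodularity bounds the gain by the sum of the gains of the single steps, and these are small at a local optimum.

\section{Approximation Algorithm for Generalized Matroids}
\label{sec:main}

The goal of this section is the following theorem.

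\begin{theorem}
\label{th:main}
For every fixed $z\ge 1$, \prob{} has a deterministic polynomial-time $O(\log^z n)$-approximation algorithm. It performs $O(|F|(n+\log(\Delta/\delta)))$ weighted matroid intersection computations.
\end{theorem}

A \emph{relaxed solution} on $Y\subseteq F$ is a pair consisting of an $M^+$-assignment $\sigma^+$ and an $M^-$-assignment $\sigma^-$ to $Y$. Its \emph{defects} are
\[
u=|(\sigma^+)^{-1}(\bot)|,\qquad v=\sum_{y\in Y}\bigl(\rho-|(\sigma^-)^{-1}(y)|\bigr),\qquad e=\max\{0,|Y|-k\}.
\]
Note that points left unassigned by $\sigma^-$ are not defects. With the convention $d(\cdot,\bot)=0$, the cost of the relaxed solution at price $\lambda>0$ is
\begin{equation}
\label{eq:relaxed}
\sum_{p\in P}d(p,\sigma^+(p))^z+\sum_{p\in P}d(p,\sigma^-(p))^z+\lambda\Bigl(u+v+\frac e2\Bigr).
\end{equation}
Let $\Phi_\lambda(Y)$ be the minimum of~\eqref{eq:relaxed} over the relaxed solutions on $Y$. If $W_M(Y)$ denotes the maximum weight of an $M$-assignment to $Y$ for the weights $w(p,y)=\lambda-d(p,y)^z$, then
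\begin{equation}
\label{eq:phi}
\Phi_\lambda(Y)=\lambda n+\lambda\rho|Y|+\frac\lambda2\max\{0,|Y|-k\}-W_{M^+}(Y)-W_{M^-}(Y).
\end{equation}
So $\Phi_\lambda(Y)$ and a relaxed solution attaining it can be computed by Proposition~\ref{prop:int}.

\paragraph{The Algorithm.} Start with $Y=\emptyset$ and $\lambda=\lambda_0:=\delta^z/(2n)$.
\begin{enumerate}
\item While adding one center to $Y$ or removing one center from $Y$ decreases $\Phi_\lambda(Y)$ by at least $\lambda/4$, make such a change.
\item If $\Phi_\lambda(Y)\ge\lambda/2$, double $\lambda$ and return to Step 1.
\item Take a relaxed solution attaining $\Phi_\lambda(Y)$, and convert it into a solution by Lemma~\ref{lem:merge} below.
\end{enumerate}
We call $Y$ \emph{$\lambda$-stable} if Step 1 has no change to make.

\subsection{The Analysis}

Every defect costs at least $\lambda/2$, so the relaxed solution in Step 3 has none. The first lemma justifies this step. It is the only place where compatibility is used.

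\begin{lemma}
\label{lem:merge}
A relaxed solution on $Y$ with $u=v=e=0$ can be converted in polynomial time into a solution of \prob{} of no larger cost.
\end{lemma}

\begin{proof}
We have $|Y|\le k$, the map $\sigma^+$ assigns every point, and the sets $B_y=(\sigma^-)^{-1}(y)$ are disjoint bases of $M^-$. Start with $\varphi=\sigma^+$. Suppose that a cluster $X=\varphi^{-1}(y)$ is not spanning in $M^-$. Then some $p\in B_y$ has $r^-(X+p)>r^-(X)$. By~\eqref{eq:compat}, the set $X+p$ is independent in $M^+$. Reassign $p$ to $y$. All clusters stay independent in $M^+$. A point $p$ is only ever moved to $\sigma^-(p)$, so after at most $n$ moves all clusters are admissible. Finally, $\varphi(p)\in\{\sigma^+(p),\sigma^-(p)\}$ for every $p$, which bounds the cost.
\end{proof}

The second lemma is the core of the analysis. Put $\eta=(2\,\OPT)^{1/z}$.

\begin{lemma}
\label{lem:double}
If $Y$ is $\lambda$-stable, then $\Phi_{2\lambda}(Y)^{1/z}\le\Phi_\lambda(Y)^{1/z}+18\eta$.
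\end{lemma}

Assuming this lemma, we prove the theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The nonnegative quantity $\Phi_\lambda(Y)/\lambda$ is initially $n$. It drops by at least $1/4$ with every change in Step 1. It does not grow in Step 2, since $\Phi_{2\lambda}\le2\Phi_\lambda$. Hence there are at most $4n$ changes in total, and $\Phi_\lambda(Y)\le\lambda n$ at all times.

Suppose first that $\OPT=0$. By Lemma~\ref{lem:double}, $\Phi_\lambda(Y)$ never exceeds its initial value $\delta^z/2$. The algorithm therefore stops at the latest when $\lambda>\delta^z$. Its output costs less than $\delta^z$, and hence costs zero.

Now let $\OPT>0$, so that $\OPT\ge\delta^z$. Let $\lambda^*$ be the largest number of the form $2^i\lambda_0$, with $i\ge0$ an integer, such that $\lambda^*n\le\OPT$. Then $\lambda^*>\OPT/(2n)$. If the algorithm stops with $\lambda\le\lambda^*$, its output costs at most $\OPT$. Otherwise, Lemma~\ref{lem:double} and $\eta\le2\,\OPT^{1/z}$ give, by induction on $j$,
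\[
\Phi_\lambda(Y)\le(1+36j)^z\,\OPT\qquad\text{whenever }\lambda=2^j\lambda^*.
\]
Let $J$ be the least positive integer with $2^J\ge4n(1+36J)^z$. Then $J=O(\log n)$. For $\lambda=2^J\lambda^*$ we have
\[
\lambda/2>2^J\OPT/(4n)\ge(1+36J)^z\,\OPT .
\]
So the algorithm stops at this price or earlier, and by Lemma~\ref{lem:merge} its output costs at most $(1+36J)^z\,\OPT$.

Since $\OPT\le n\Delta^z$, there are $O(\log(n\Delta/\delta))$ doublings. Each change and each doubling requires $O(|F|)$ evaluations of~\eqref{eq:phi}.
\end{proof}

It remains to prove Lemma~\ref{lem:double}.

\subsection{Proof of Lemma~\ref{lem:double}}

We first extend stability from single changes to moves that only open, or only close, several centers.

\begin{lemma}
\label{lem:super}
For every matroid $M$ on $P$, the function $W_M$ is submodular. Consequently, if $Y$ is $\lambda$-stable, then for all $A\subseteq F\setminus Y$ and $D\subseteq Y$,
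\[
\Phi_\lambda(Y)\le\Phi_\lambda(Y\cup A)+\lambda|A|/4\qquad\text{and}\qquad\Phi_\lambda(Y)\le\Phi_\lambda(Y\setminus D)+\lambda|D|/4 .
\]
\end{lemma}

\begin{proof}
Let $r$ be the rank function of $M$. For $x\in\mathbb{R}^P$, let $h(x)$ be the maximum $x$-weight of an independent set. The greedy algorithm shows that $h(x)=\int_0^\infty r(\{p:x_p>t\})\,dt$. Hence $h$ is nondecreasing, and $h(x\vee x')+h(x\wedge x')\le h(x)+h(x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Dualizing the constraints $\sum_yx_{py}\le1$ of Proposition~\ref{prop:int} gives
\[
W_M(Y)=\min_{q\in\mathbb{R}^P_{\ge0}}\Bigl(\sum_{p\in P}q_p+\sum_{y\in Y}h\bigl(w(\cdot,y)-q\bigr)\Bigr).
\]
Let $q$ and $q'$ be minimizers for $Y$ and $Y'$. Use $q\vee q'$ for $Y\cup Y'$ and $q\wedge q'$ for $Y\cap Y'$. The total of the linear terms does not change. The term of a center that lies in exactly one of $Y,Y'$ does not grow, by monotonicity of $h$. The sum of the two terms of a center in $Y\cap Y'$ does not grow, by the inequality for $h$ above. Thus $W_M(Y\cup Y')+W_M(Y\cap Y')\le W_M(Y)+W_M(Y')$.

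A convex function of $|Y|$ is supermodular, so $\Phi_\lambda$ is supermodular by~\eqref{eq:phi}. Every supermodular function $f$ satisfies
\begin{equation}
\label{eq:sum}
f(Y\cup A)-f(Y)\ge\sum_{y\in A}\bigl(f(Y+y)-f(Y)\bigr),\qquad
f(Y\setminus D)-f(Y)\ge\sum_{y\in D}\bigl(f(Y-y)-f(Y)\bigr).
\end{equation}
For $f=\Phi_\lambda$ and $\lambda$-stable $Y$, each summand exceeds $-\lambda/4$.
\end{proof}

The \emph{snapped instance} is obtained by moving every point $p$ to $o(p)$ and keeping the matroids. Let $\Psi_\lambda(Y)$ be the minimum of~\eqref{eq:relaxed} in this instance, that is, with $d(o(p),\cdot)$ in place of $d(p,\cdot)$.

\begin{observation}
\label{obs:snap}
For all $Y$, all $\lambda$ and all $t\ge0$, we have $\bigl|(\Phi_\lambda(Y)+t)^{1/z}-(\Psi_\lambda(Y)+t)^{1/z}\bigr|\le\eta$.
\end{observation}

\begin{proof}
Fix a relaxed solution. In either instance, its cost plus $t$ is the $z$-th power of the $\ell_z$-norm of a vector with two distances for each point and one further coordinate $(t+\lambda(u+v+e/2))^{1/z}$. Snapping changes each of the two coordinates of $p$ by at most $d(p,o(p))$. So it changes the vector, and hence its norm, by at most $\eta$. Now take the minimum over the relaxed solutions.
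\end{proof}

In the snapped instance, the defects can be repaired without increasing any distance.

\begin{lemma}
\label{lem:repair}
For every $Y\subseteq F$ and $\lambda>0$, there are a relaxed solution attaining $\Psi_\lambda(Y)$, with defects $u,v,e$, and sets $A\subseteq F\setminus Y$ and $D\subseteq Y$, such that
\begin{align*}
|A|&\le u, & \Psi_\lambda(Y\cup A)&\le\Psi_\lambda(Y)-\lambda u/2,\\
|D|&\le v+e, & \Psi_\lambda(Y\setminus D)&\le\Psi_\lambda(Y)-\lambda(v+e)/2 .
\end{align*}
\end{lemma}

We defer its proof and finish the proof of Lemma~\ref{lem:double}. Let $Y$ be $\lambda$-stable, take $u,v,e,A,D$ from Lemma~\ref{lem:repair}, and write $\Psi=\Psi_\lambda(Y)$. Lemma~\ref{lem:super} and two applications of Observation~\ref{obs:snap} give
\begin{align*}
\Psi^{1/z}&\le\Phi_\lambda(Y)^{1/z}+\eta\le\bigl(\Phi_\lambda(Y\cup A)+\lambda|A|/4\bigr)^{1/z}+\eta\\
&\le\bigl(\Psi_\lambda(Y\cup A)+\lambda|A|/4\bigr)^{1/z}+2\eta\le(\Psi-\lambda u/4)^{1/z}+2\eta .
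\end{align*}
The same computation with $Y\setminus D$ gives this inequality with $v+e$ in place of $u$. Hence the number $x=\frac\lambda4\max\{u,v+e\}$ lies in $[0,\Psi]$ and satisfies $\Psi^{1/z}-(\Psi-x)^{1/z}\le2\eta$. Since $t\mapsto t^{1/z}$ is concave,
\[
(\Psi+8x)^{1/z}-\Psi^{1/z}\le8\bigl(\Psi^{1/z}-(\Psi-x)^{1/z}\bigr)\le16\eta .
\]
Evaluating the same relaxed solution at price $2\lambda$ shows that $\Psi_{2\lambda}(Y)\le\Psi+\lambda(u+v+e)\le\Psi+8x$. Thus $\Psi_{2\lambda}(Y)^{1/z}\le\Psi_\lambda(Y)^{1/z}+16\eta$. Applying Observation~\ref{obs:snap} to both sides proves Lemma~\ref{lem:double}. \qed

\subsection{Proof of Lemma~\ref{lem:repair}}
\label{sec:repair}

Consider the complete bipartite graph whose sides are disjoint copies of $O$ and $Y$, with edge weights $\omega(o,y)=\lambda-d(o,y)^z$. Among the matchings of maximum weight, let $\pi$ be one with the largest number of edges of the form $(o,o)$.

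No unmatched $o\in O$ belongs to $Y$. Otherwise we could add the edge $(o,o)$, which has the largest possible weight $\lambda$, and drop the edge at the copy of $o$ in $Y$, if there is one. This would contradict the choice of $\pi$.

By duality for bipartite matching, there are numbers $a_o,b_y\ge0$ such that $a_o+b_y\ge\omega(o,y)$ for all pairs, equality holds on $\pi$, and the numbers of the unmatched vertices are zero. Extend the notation by $\omega(o,\bot)=b_\bot=0$, and put $\pi(o)=\bot$ for unmatched $o$. Then the slack
\[
s(o,y)=a_o+b_y-\omega(o,y)
\]
is nonnegative for all $o\in O$ and $y\in Y\cup\{\bot\}$, and $s(o,\pi(o))=0$ for all $o\in O$. We call $\pi(o(p))$ the \emph{home} of the point $p$. In the snapped instance, the weight of an assignment $\sigma$ is
\[
\sum_{p\in P}\omega(o(p),\sigma(p))=\sum_{p\in P}a_{o(p)}+\sum_{y\in Y\text{ matched}}b_y\,|\sigma^{-1}(y)|-\sum_{p\in P}s(o(p),\sigma(p)).
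\]
This identity has the following immediate consequence.

\begin{observation}
\label{obs:home}
If $\sigma'$ arises from $\sigma$ by moving some points to their homes, and no matched center of $Y$ has fewer points in $\sigma'$ than in $\sigma$, then the weight of $\sigma'$ is at least the weight of $\sigma$.
\end{observation}

\begin{lemma}
\label{lem:home}
In the snapped instance the following hold.
\begin{enumerate}
\item[(i)] Some maximum-weight $M^+$-assignment $\sigma^+$ to $Y$ leaves every unmatched $y\in Y$ empty, and assigns all points of $I_o$ for every matched $o\in O$.
\item[(ii)] Some maximum-weight $M^-$-assignment $\sigma^-$ to $Y$ gives $\rho$ points to every matched $y\in Y$, and assigns no point of $I_o$ for any unmatched $o\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Among the maximum-weight $M^+$-assignments, take one with the largest number of points at home. Suppose that a point $p$ is not at home, and sits at $\bot$ or at an unmatched center. Move $p$ home. If its home is a center $y=\pi(o)$, the set at $y$ may become dependent. It then contains a unique circuit. Since $I_o$ is independent, this circuit has a point $q\notin I_o$, and $y$ is not the home of $q$. Removing $q$ restores independence at $y$. Move $q$ to its own home and continue in the same way.

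Every step brings a new point home, and no point ever leaves its home. So the process ends with an $M^+$-assignment. A matched center loses a point only right after receiving one. By Observation~\ref{obs:home}, the new assignment has maximum weight as well. It has more points at home, a contradiction.

Hence every point at $\bot$ or at an unmatched center is at home. An unmatched center is the home of no point, and $\bot$ is the home only of the points $p$ with $o(p)$ unmatched. This proves (i).

(ii) Take any maximum-weight $M^-$-assignment. First send to $\bot$ all points whose home is $\bot$. Then, while some matched center $y=\pi(o)$ holds a set $X$ with $|X|<\rho$, do the following. Since $I_o$ is spanning, there is $p\in I_o\setminus X$ such that $X+p$ is independent in $M^-$. Move $p$ to $y$, which is its home. Again every step brings a new point home, so the process ends. At the end each matched center has $\rho$ points, which is at least its original number. By Observation~\ref{obs:home}, the assignment still has maximum weight.
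\end{proof}

By~\eqref{eq:phi} for the snapped instance, the pair $(\sigma^+,\sigma^-)$ of Lemma~\ref{lem:home} attains $\Psi_\lambda(Y)$. Let $u,v,e$ be its defects.

\paragraph{Opening Centers.} Let $A=\{o(p):\sigma^+(p)=\bot\}$, so that $|A|\le u$. By (i), all centers of $A$ are unmatched, and hence $A\cap Y=\emptyset$. For each $o\in A$, change $\sigma^+$ by sending all of $I_o$ to $o$, and change $\sigma^-$ by sending a base of $M^-$ contained in $I_o$ to $o$. These points now travel distance zero. By (ii) they were unassigned in $\sigma^-$, so $v$ does not change. The defect $u$ becomes zero, and $e$ grows by at most $|A|\le u$. Therefore $\Psi_\lambda(Y\cup A)\le\Psi_\lambda(Y)-\lambda u+\lambda u/2$.

\paragraph{Closing Centers.} At most $v$ centers receive fewer than $\rho$ points in $\sigma^-$, and by (ii) they are all unmatched. Since $|O|\le k$, at least $e$ centers of $Y$ are unmatched. So there is a set $D$ of unmatched centers that contains all the deficient ones and has $e\le|D|\le v+e$. Remove $D$. By (i), $\sigma^+$ is not affected. The points that $\sigma^-$ sent to $D$ become unassigned, at no cost. Both $v$ and $e$ become zero. Therefore $\Psi_\lambda(Y\setminus D)\le\Psi_\lambda(Y)-\lambda(v+e/2)$.

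This proves Lemma~\ref{lem:repair}, and completes the proof of Theorem~\ref{th:main}. \qed

\section{Improved Approximation for Independent Clusters}
\label{sec:packing}

Here $\rho=0$, so a cluster only has to be independent in the matroid $M^+$.

\begin{theorem}
\label{th:packing}
Let $\rho=0$ and $0<\epsilon\le1$. In deterministic polynomial time, one can find at most $(1+\epsilon)k$ centers and an assignment of all points to them, with independent clusters and cost $O(\log^z(2/\epsilon))\cdot\OPT$. In particular, $\epsilon=1/(k+1)$ gives an $O(\log^z(k+1))$-approximation with at most $k$ centers.
\end{theorem}

We may assume that $|F|\ge k$, and by Theorem~\ref{th:main} that $\OPT>0$. Put $N=\OPT^{1/z}$. For $|Y|\ge k$, let $G(Y)$ be the minimum cost of an $M^+$-assignment to $Y$ that assigns every point. Fix $\lambda>n\Delta^z$. Then $G(Y)=\lambda n-W_{M^+}(Y)$, so $G$ satisfies~\eqref{eq:sum} as long as all sets involved have size at least $k$.

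\begin{lemma}
\label{lem:delete}
If $|Y|=k+x$ with $x\ge1$, then some $y\in Y$ has
$G(Y-y)-G(Y)\le\frac1x\bigl((G(Y)^{1/z}+2N)^z-G(Y)\bigr)$.
\end{lemma}

\begin{proof}
For our choice of $\lambda$, a maximum-weight assignment to $Y$ in the snapped instance is a cheapest assignment of all points. By Lemma~\ref{lem:home}(i), there is one that uses at most $|O|\le k$ centers. Extend these to a set $Y'\subseteq Y$ of size $k$. As in Observation~\ref{obs:snap}, snapping changes the $z$-th root of the cost of a single assignment by at most $N$. Hence $G(Y')^{1/z}\le G(Y)^{1/z}+2N$. Now apply~\eqref{eq:sum} with $D=Y\setminus Y'$ and take the smallest summand.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:packing}]
Run the algorithm of Theorem~\ref{th:main}, and pad its output to a set $Y$ of exactly $k$ centers. By repeatedly halving the cost of this output and trying each value, we may assume that we know $B\in[\OPT,2\,\OPT]$. Put $f=B/k$.

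In the first phase, add a center whenever this decreases $G$ by more than $2f$. If $|Y|>k$, remove a center whenever this increases $G$ by at most $f$. Each step decreases $G(Y)+\frac32f|Y|$ by at least $f/2$, so there are $O(k\log^zn)$ steps. At the end,~\eqref{eq:sum} gives $G(Y)\le G(Y\cup O)+2fk\le5\,\OPT$. If $|Y|=k+x$ with $x\ge1$, then Lemma~\ref{lem:delete} gives $f<7^z\,\OPT/x$, and so $x\le7^zk$.

In the second phase, remove the cheapest center while $|Y|>k+\lfloor\epsilon k\rfloor$. Suppose that $|Y|=k+x$ and $G(Y)\le\gamma^z$ for some $\gamma\ge5zN$. Then $(\gamma+2N)^{z-1}\le2\gamma^{z-1}$. By Lemma~\ref{lem:delete}, the cost after the removal is at most
\[
\Bigl(1-\frac1x\Bigr)\gamma^z+\frac{(\gamma+2N)^z}{x}\ \le\ \gamma^z+\frac{4zN\gamma^{z-1}}{x}\ \le\ \Bigl(\gamma+\frac{4N}x\Bigr)^z .
\]
We can start with $\gamma=5zN$. Thus the $z$-th root of the final cost is at most
\[
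5zN+4N\sum_{\epsilon k<x\le7^zk}\frac1x=O(\log(2/\epsilon))\,N. \qedhere
\]
\end{proof}

\section{Algorithms for Constrained and Fair Clustering Problems}
\label{sec:apps}

\subsection{Clustering with Quotas}

In \emph{clustering with quotas} we are given a laminar family $\cL$ of groups, which may include $P$ itself, and every cluster must contain between $l_S$ and $u_S$ points of each group $S\in\cL$. Proposition~\ref{prop:laminar} and Theorems~\ref{th:main} and~\ref{th:packing} give the following.

\begin{corollary}
\label{cor:quota}
Clustering with quotas has a deterministic polynomial-time $O(\log^zn)$-approximation for any number of groups. If all lower quotas are zero, the ratio is $O(\log^z(k+1))$.
\end{corollary}

The quota $l_P=L$ gives lower-bounded clustering, and $u_P=U$ gives uniform capacitated clustering. Chromatic clustering has $u_S=1$ for every color class $S$. Since the color classes together with $P$ form a laminar family, the three constraints may also be imposed simultaneously.

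\subsection{Fair and Diversity Clustering}
\label{sec:fair}

Proportional constraints do not usually form a generalized matroid. However, several of them are generated by one under disjoint unions. Given laminar quotas $(\cL,l,u)$, call $X\subseteq P$ \emph{fair} if it is empty, or if there is an integer $m\ge1$ with
\begin{equation}
\label{eq:fair}
m\,l_S\le|X\cap S|\le m\,u_S\qquad\text{for all }S\in\cL .
\end{equation}
Following~\cite{CKLV}, we call the sets that satisfy~\eqref{eq:fair} with $m=1$ \emph{fairlets}. A disjoint union of fair sets is fair.

\begin{theorem}
\label{th:fair}
The problem of finding a cheapest clustering into at most $k$ fair clusters has a deterministic polynomial-time $O(\log^zn)$-approximation.
\end{theorem}

\begin{proof}
First, every nonempty fair set $X$ splits into fairlets. Order $P$ so that every member of $\cL$ is an interval, and deal the points of $X$ cyclically into $m$ parts. Each part receives $\lfloor|X\cap S|/m\rfloor$ or $\lceil|X\cap S|/m\rceil$ points of $S$, and both numbers lie in $[l_S,u_S]$.

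Next we fix the centers, as in~\cite{Bera,Bercea}. Let $\OPT_f$ be the optimal fair cost. Compute a set $C$ of at most $k$ centers by a constant-factor approximation for unconstrained clustering~\cite{GT}, so that $\sum_pd(p,C)^z=O(\OPT_f)$. Send each optimal fair cluster, as a whole, to the center of $C$ nearest to its own center. A point $p$ whose optimal center is $c^*$ then travels at most $d(p,c^*)+d(c^*,C)\le2d(p,c^*)+d(p,C)$. So the total cost is $O(\OPT_f)$.

Let $F'$ consist of $n$ copies of each center of $C$. Split the optimal clusters into at most $n$ nonempty fairlets, and give each fairlet its own copy of the center it was sent to. This is a clustering with quotas $(\cL,l,u)$ that uses at most $n$ centers of $F'$ and costs $O(\OPT_f)$. Corollary~\ref{cor:quota}, applied with $F'$ and with $n$ in place of $k$, finds such a clustering of cost $O(\log^zn)\cdot\OPT_f$. Merging the fairlets at the copies of each center yields at most $k$ fair clusters of the same cost.
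\end{proof}

\begin{corollary}
\label{cor:fair}
Let $P_1,\dots,P_\ell$ be a partition of $P$ into any number of groups, and let $t\ge1$ be an integer. There is a deterministic polynomial-time $O(\log^zn)$-approximation, with no violation, for each of the following constraints on the clusters $X$.
\begin{enumerate}
\item Diversity: $|X\cap P_i|\le|X|/t$ for all $i$.
\item Minimum representation: $|X\cap P_i|\ge|X|/t$ for all $i$.
\item Exact fairness: $|X\cap P_i|=|X|\cdot|P_i|/n$ for all $i$.
\item Pairwise fairness: $|X\cap P_i|\le t\,|X\cap P_j|$ for all $i,j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\cL=\{P,P_1,\dots,P_\ell\}$, with $l_S=0$ and $u_S=n$ unless stated otherwise. In each case~\eqref{eq:fair} implies the constraint, and we name a multiplier $m$ that shows the converse for nonempty $X$.
\begin{enumerate}
\item Put $u_{P_i}=1$ and $l_P=t$, and take $m=\max_i|X\cap P_i|$.
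\item Put $l_{P_i}=1$ and $u_P=t$, and take $m=\min_i|X\cap P_i|$.
\item Put $l_{P_i}=u_{P_i}=|P_i|/g$, where $g=\gcd(|P_1|,\dots,|P_\ell|)$, and take $m=g|X|/n$. This is an integer, since all numbers $m|P_i|/g$ are integers and the numbers $|P_i|/g$ have no common divisor.
\item Put $l_{P_i}=1$ and $u_{P_i}=t$, and take $m=\min_i|X\cap P_i|$. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:concl}

We have shown that one algorithm, local search with a rising price on the defects, gives true polylogarithmic approximations for $k$-median and $k$-means whenever the admissible clusters form a generalized matroid. The compatibility of the two matroids cannot simply be dropped. For two arbitrary matroids of rank $n/2$ and $k=2$, a solution is a partition of $P$ into two common bases. B\'erczi and Schwarcz~\cite{BS} proved that polynomially many oracle calls do not suffice to decide whether such a partition exists.

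The main open question is whether \prob{} has a constant-factor approximation in polynomial time. Our analysis charges the entire optimal cost at each of $O(\log n)$ doublings, and we do not know whether this loss really occurs. A more modest goal is to replace $\log n$ by $\log k$ in the presence of lower bounds. It would also be interesting to allow outliers, or a matroid constraint on the centers in addition to the one on the clusters.

\end{document}
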